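# The Cost of Writing a Piecewise Linear Function as a Difference of Convex Functions Is Exponential

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many affine pieces are needed to write a continuous piecewise linear function as a difference of two convex ones. For functions that are affine on each of $q$ convex sets covering the input space, we show that the worst case over all dimensions is $2^{\Theta(q)}$. For the lower bound, we give a function with values in $[0,1]$, computed by a regression tree with $8m$ leaves, for which $2^m$ pieces are needed even to achieve uniform error below $1/2$. For the upper bound, we show that every function with $k$ distinct affine components has a decomposition with $16^{k+o(k)}$ pieces, in any dimension, where the classical construction can use $k!$. The convex sets in our lower bound do not meet face to face. For functions on face-to-face polyhedral complexes, we prove an exponential lower bound whenever the slopes of the decomposition obey a prescribed bound, however large. The lower bounds force the regions of a zonotope to appear in the convex part. The upper bound rests on a binary search that is continuous in its input.

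## 1 Introduction

Every continuous piecewise linear function is a difference $g-h$ of two maxima of affine functions (Melzer, 1986; Kripfganz and Schulze, 1987). This fact is used throughout machine learning. It is the reason that two maxout units are universal (Goodfellow et al., 2013). It identifies ReLU networks with tropical rational functions (Zhang et al., 2018), and so allows networks to be studied through pairs of polytopes (Hertrich et al., 2023). It also underlies regression methods that fit $g$ and $h$ directly, under a bound on their slopes (Siahkamari et al., 2020).

Much less is known about the size of the representation. For a function on $\mathbb R^n$ with affine components $\ell_1,\dots,\ell_k$, the classical choice is $h=\sum_{i<j}\max\{\ell_i,\ell_j\}$. It gives at most $k^{2n+1}$ pieces (Hertrich et al., 2023), and up to $k!$ when the dimension is large. Tran and Wang (2024) study minimal decompositions, mainly in the plane. Brandenburg et al. (2025) describe all decompositions that are compatible with a fixed polyhedral complex. These works leave open how the smallest decomposition grows with the number of pieces of the function, and in particular whether it grows polynomially.

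In this paper we determine the order of growth when pieces are counted as convex sets on which the function is affine. This is the count used by Chen et al. (2022) for ReLU networks. It is also the natural one for regression trees, whose leaves are convex. The answer is single-exponential. For the stricter count, in which pieces must form a polyhedral complex, our upper bound applies unchanged, while our lower bound needs a restriction on slopes.

### 1.1 Notation and Definitions

We write $a_+=\max\{0,a\}$ and $[k]=\{1,\dots,k\}$.

**Definition 1 (Components and convex pieces).** A continuous function $f:\mathbb R^n\to\mathbb R$ is *piecewise linear* (PWL) if it is affine on each of finitely many polyhedra covering $\mathbb R^n$. Its *components* are the distinct affine functions that agree with it on some nonempty open set, and $k(f)$ is their number. We write $q(f)$ for the least number of closed convex sets that cover $\mathbb R^n$ and on each of which $f$ is affine.

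Clearly $k(f)\le q(f)$. A convex PWL function is the maximum of its components. For such a function the two counts agree, and we simply speak of its *pieces*.

**Definition 2 (Decompositions).** A *decomposition* of $f$ is a pair of convex PWL functions $g,h$ with $f=g-h$. We write $\operatorname{dc}(f)$ for the minimum of $k(g)+k(h)$ over all decompositions.

**Definition 3 (Complexes).** A finite family of full-dimensional polyhedra forms a *polyhedral complex* if any two of them are disjoint or intersect in a common face. The polyhedra are its *cells*.

## 2 The order of growth of the smallest decomposition

Our main result gives matching bounds that do not depend on the dimension.

**Theorem 2.1.**

1. Every PWL function $f$ with $k$ components satisfies
$$\operatorname{dc}(f)\le 16^k\,(2k+2)^{2\lceil\log_2k\rceil+4}.$$
2. For every $m\ge1$ there is a PWL function $f:\mathbb R^{m+1}\to\mathbb R$ with $q(f)\le 8m$ and $\operatorname{dc}(f)\ge 2^m$.

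Consequently, the maximum of $\operatorname{dc}(f)$ over all dimensions and all $f$ with $q(f)\le q$ is $2^{\Theta(q)}$.

Part 2 is proved in Section 3 and part 1 in Section 4. The last assertion follows from $k(f)\le q(f)$.

It matters that the lower bound is in terms of $q$. In terms of $k$ alone there is an easy exponential example. Let $r=\lfloor k/2\rfloor$, and let $f(y)$ be the $(r+1)$-st largest coordinate of $y\in\mathbb R^k$. This function is $0$ at the indicator vector of each $r$-set and $1/2$ at the midpoint of any two of them. If one piece of $h$ were active at two of these vectors, then $g-h$ would be convex on the segment joining them. Hence $\operatorname{dc}(f)\ge\binom kr$.

The same vectors show that $q(f)\ge\binom kr$, so this example is large before any decomposition is attempted. In Theorem 2.1 the exponential growth comes from the decomposition itself.

## 3 Hard functions with few convex pieces

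We place $m$ creases in $m$ disjoint slabs, so that the function never has to resolve their intersections. A convex function cannot keep these creases apart. The proofs for this section are in Appendix A.

### 3.1 The lower bound

**Definition 4.** For nonzero vectors $a_1,\dots,a_m\in\mathbb R^d$, define $f_a:\mathbb R\times\mathbb R^d\to[0,1]$ by
$$f_a(t,x)=\sum_{i=1}^m\bigl(1-|t-4i|-|\langle a_i,x\rangle|\bigr)_+ .$$
Let $N(a)$ be the number of open regions into which the hyperplanes $\langle a_i,x\rangle=0$ cut $\mathbb R^d$. When $d=m$ and the $a_i$ are the standard basis vectors, we write $f_m$ for $f_a$.

The number $N(a)$ is also the number of vertices of the zonotope $\sum_i[-a_i,a_i]$ (Ziegler, 1995). Zonotopes were used by Arora et al. (2018) to build small ReLU networks with many pieces. Here the function has few pieces, and the zonotope appears only in its decompositions.

**Theorem 3.1.** The function $f_a$ has the following properties.

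1. It is computed by a decision tree with affine tests and $8m$ leaves, each labeled by an affine function. In particular, $q(f_a)\le 8m$.
2. If $g,h$ are convex PWL functions with $\sup|f_a-(g-h)|<1/2$, then $h$ has at least $N(a)$ pieces.

**Proof Sketch.** At $t=4i$, the function $f_a$ has a concave crease along the whole hyperplane $\langle a_i,x\rangle=0$. So $h$ must bend there. On a segment that extends a distance $R$ to both sides, $h$ then lies below its chord by an amount proportional to $R$. Moving the segment to $t=4$ changes $h$ by an amount independent of $R$. Thus the single function $h(4,\cdot)$ bends across all $m$ hyperplanes, and distant points of different regions need different pieces.

For $f_m$ we have $N(a)=2^m$, which proves part 2 of Theorem 2.1. The threshold $1/2$ is sharp, since a constant function attains it.

For vectors in general position, $N(a)=2\sum_{i=0}^{d-1}\binom{m-1}{i}$ (Cover, 1965). This gives a bound in each fixed dimension.

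**Corollary 3.2.** For each fixed $n\ge2$ there are PWL functions on $\mathbb R^n$ with $q(f)\le q$ and $\operatorname{dc}(f)=\Omega_n(q^{n-2})$.

So the exponent in the bound $k^{2n+1}$ must grow linearly with $n$, even if $k$ is replaced by $q$. For exact decompositions, the phenomenon also occurs on bounded domains.

**Corollary 3.3.** There is a PWL function $\hat f_m$ on $\mathbb R^{m+2}$ with $q(\hat f_m)\le8m+1$ and the following property. If $g,h$ are convex PWL and $g-h=\hat f_m$ on some neighborhood of the origin, then $h$ has at least $2^m$ pieces.

### 3.2 Polyhedral complexes and bounded slopes

The leaves in Theorem 3.1 do not form a complex, because cuts in adjacent slabs cross on the common wall. On a box this can be repaired at constant cost per slab.

**Theorem 3.4.** Let $\Lambda>0$, $0\le\varepsilon<1/2$ and $R>\max\{1,\,8m\Lambda/(1-2\varepsilon)\}$. Put $B=[2,4m+2]\times[-R,R]^m$.

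1. The box $B$ is the union of a polyhedral complex with $12m$ cells, on each of which $f_m$ is affine.
2. Suppose that $g,h$ are convex PWL, that $h$ is $\Lambda$-Lipschitz on $B$, and that $|f_m-(g-h)|\le\varepsilon$ on $B$. Then $h$ has at least $2^m$ pieces.

The function $f_m$ is $\sqrt2$-Lipschitz, and $\Lambda$ may be an arbitrary function of $m$. Hence no method of decomposition can guarantee both a subexponential number of pieces and slopes bounded in terms of the number of cells, the dimension and the Lipschitz constant.

Two decompositions show the scope of this theorem. Write $w_i=|t-4i|+|x_i|$.

(i) The pair $g=\sum_i\max\{1,w_i\}$, $h=\sum_iw_i$ decomposes $f_m$ with slopes $O(m)$. So decompositions with small slopes exist, and all of them are large.

(ii) The restriction on slopes cannot be dropped for this example. Put $p_i(t)=(4m+R)(it-2i^2)$, and let
$$g=\max_i\bigl(p_i+\max\{1,w_i\}\bigr),\qquad h=\max_i\,(p_i+w_i).$$
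On $B$, the $i$-th term attains both maxima when $|t-4i|\le1$, and $g=h$ for all other $t$. This decomposes $f_m$ on $B$ with at most $9m$ pieces, at the price of slopes that grow with $R$.

## 4 Decomposing by continuous bisection

By the max–min representation theorem (Ovchinnikov, 2002), a PWL function with components $\ell_1,\dots,\ell_k$ can be written as $f(x)=F(\ell_1(x),\dots,\ell_k(x))$, where
$$F(y)=\max_{S\in\mathcal S}\ \min_{j\in S}y_j \tag{4.1}$$
and $\mathcal S$ is a nonempty family of nonempty subsets of $[k]$. An affine substitution preserves convexity and does not increase the number of pieces. Since the case $k=1$ is trivial, part 1 of Theorem 2.1 follows from the next statement.

**Theorem 4.1.** Let $k\ge2$ and $p=\lceil\log_2(k-1)\rceil$. Every function of the form (4.1) satisfies $\operatorname{dc}(F)\le16^k(2k+2)^{2p+4}$.

**Proof Sketch.** The full proof is in Appendix B. Any computation by linear maps and maxima yields a decomposition. Its number of pieces is controlled by the number of linear forms that the intermediate values can jointly take. The classical construction compares all pairs of coordinates, so it records their full order.

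We instead find $F(y)$ by binary search among the coordinates. Round $s$ records about two bits for each of the at most $k/2^s$ coordinates still in play, and the total is about $4k$ bits.

The difficulty is that the search must be continuous, so it cannot branch. We replace each comparison of $F(y)$ with a threshold by two real numbers. The first vanishes if $F(y)$ is above the threshold, and otherwise bounds the distance to it. The second does the reverse. Clipping by these numbers collapses the wrong half of the search interval to a point. An alternating sum of order statistics then selects the next threshold, because all collapsed parts cancel.

To state the algorithm, let $\mathcal T$ be the family of subsets of $[k]$ that meet every member of $\mathcal S$. Define
$$A^-(v,\theta)=\min_{S\in\mathcal S}\sum_{j\in S}(\theta-v_j)_+,\qquad A^+(v,\theta)=\min_{T\in\mathcal T}\sum_{j\in T}(v_j-\theta)_+ .$$
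We write $v_{(0)}\le\dots\le v_{(k-1)}$ for the sorted coordinates of $v\in\mathbb R^k$. The *grid of level $s$* consists of the ranks
$$\rho(s,r)=\lfloor r(k-1)/2^s\rfloor,\qquad r=0,\dots,2^s .$$
The grids are nested, since $\rho(s+1,2r)=\rho(s,r)$. The grid of level $p$ contains every rank.

> **Algorithm 1: Continuous bisection.** Input: $y\in\mathbb R^k$.
>
> 1. Set $L=\min_jy_j$ and $U=\max_jy_j$.
> 2. For $s=0,\dots,p-1$:
>    - $v_j=\min\{\max\{y_j,L\},U\}$ for all $j\in[k]$;
>    - $\theta=L+\sum_{r=0}^{2^s-1}\bigl(v_{(\rho(s+1,2r+1))}-v_{(\rho(s+1,2r))}\bigr)$;
>    - $L'=\max\{L,\ \theta-A^-(v,\theta)\}$ and $U'=\min\{U,\ \theta+A^+(v,\theta)\}$;
>    - replace $(L,U)$ by $(L',U')$.
> 3. Set $v_j=\min\{\max\{y_j,L\},U\}$ for all $j$, and return $\min\{U,\ L+A^+(v,L)\}$.

The duality between $\mathcal S$ and $\mathcal T$ is that of Edmonds and Fulkerson (1970). Splitting at a median is standard for bottleneck problems (Camerini, 1978). The passage from a computation by maxima to a decomposition is also standard; see Zhang et al. (2018). The contributions here are the search without branching and the count of its linear forms.

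## 5 Discussion

We have determined the worst-case size of a decomposition up to a constant factor in the exponent, both for convex pieces and for components. The base of the exponential is not determined. For components it lies between $2$ and $16$, and for convex pieces between $2^{1/8}$ and $16$.

For polyhedral complexes with unrestricted slopes, which is the setting of Brandenburg et al. (2025), we obtain only the upper bound. We do not claim an exponential lower bound there, and Section 3.2 shows that our example cannot give one. In fixed dimension $n$, our results place the optimal exponent between $n-2$ and $2n+1$.

## A Hard functions with few convex pieces

Both lower bounds use the following lemma.

**Lemma A.1.** Let $X\subseteq\mathbb R^d$ be convex, and let $g,h$ be convex PWL functions. Suppose that on $[4,4m]\times X$ we have
$$|f_a-(g-h)|\le\varepsilon<\tfrac12\qquad\text{and}\qquad |h(t,x)-h(t',x)|\le\Lambda|t-t'| .$$
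Let $R\ge1$ satisfy $(1-2\varepsilon)R>8m\Lambda$. Suppose that $x,x'\in X$ satisfy $\langle a_i,x\rangle\ge R$ and $\langle a_i,x'\rangle\le-R$ for some $i$. Then no component of $h$ agrees with $h$ at both $(4,x)$ and $(4,x')$.

*Proof.* Put $\alpha=\langle a_i,x\rangle$ and $\beta=-\langle a_i,x'\rangle$. Parametrize the segment from $x'$ to $x$ as $x(u)$, $u\in[-\beta,\alpha]$, so that $\langle a_i,x(u)\rangle=u$. Then $f_a(4i,x(u))=(1-|u|)_+$.

Take second differences at $u=-1,0,1$, with $t=4i$. That of $f_a$ is $-2$, that of $g$ is nonnegative, and that of the error is at most $4\varepsilon$ in absolute value. So the convex function $\varphi(u)=h(4i,x(u))$ satisfies
$$\varphi(1)-2\varphi(0)+\varphi(-1)\ge2-4\varepsilon .$$
Define the gap to the chord by
$$\Gamma(t)=\frac{\beta\,h(t,x)+\alpha\,h(t,x')}{\alpha+\beta}-h(t,x(0)).$$
Since $\alpha,\beta\ge R\ge1$, monotonicity of the difference quotients of $\varphi$ gives
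$$\Gamma(4i)=\frac{\alpha\beta}{\alpha+\beta}\left(\frac{\varphi(\alpha)-\varphi(0)}{\alpha}+\frac{\varphi(-\beta)-\varphi(0)}{\beta}\right)\ge\frac R2\,(2-4\varepsilon).$$
Changing $t$ from $4i$ to $4$ changes each value of $h$ by at most $4m\Lambda$. Hence
$$\Gamma(4)\ge(1-2\varepsilon)R-8m\Lambda>0 .$$

Every component of $h$ is a global minorant of $h$. A component that agreed with $h$ at both endpoints would therefore force $\Gamma(4)\le0$. ∎

*Proof of Theorem 3.1.* Cut the space at $t=4i+2$ for $i=1,\dots,m-1$. In the $i$-th of the resulting $m$ parts, only the $i$-th summand of $f_a$ can be nonzero. In that part, test the signs of $t-4i$ and $\langle a_i,x\rangle$. For each of the four outcomes, $1-|t-4i|-|\langle a_i,x\rangle|$ is affine, and we test its sign. This gives a tree with $8m$ leaves. The closure of each leaf is a polyhedron on which $f_a$ is affine, which proves part 1.

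For part 2, let $\varepsilon<1/2$ be the uniform error. Since $h$ has finitely many pieces, it is $\Lambda$-Lipschitz for some $\Lambda$. Choose $R$ as in Lemma A.1, with $X=\mathbb R^d$.

Each of the $N(a)$ regions is an open cone. So it contains a point $x$ with $|\langle a_i,x\rangle|\ge R$ for all $i$. Choose one such point per region. Any two of the chosen points lie on opposite sides of one of the hyperplanes. By Lemma A.1, the components of $h$ that are active at the points $(4,x)$ are pairwise distinct. ∎

*Proof of Corollary 3.3.* Define
$$\hat f_m(s,t,x)=\sum_{i=1}^m\bigl(s-|t-4is|-|x_i|\bigr)_+ .$$
This function is positively homogeneous. It vanishes for $s\le0$ and equals $s\,f_m(t/s,x/s)$ for $s>0$. The halfspace $\{s\le0\}$ and the closed cones over the $8m$ leaves, placed at $s=1$, show that $q(\hat f_m)\le8m+1$.

Suppose that $g-h=\hat f_m$ near the origin, so that $g(0)=h(0)$. In each of $g$ and $h$, keep only the components that are active at the origin, and subtract this common value. The resulting maxima $g_0,h_0$ are positively homogeneous, and $g_0-h_0=\hat f_m$ near the origin. By homogeneity this identity holds everywhere. Setting $s=1$ gives a decomposition of $f_m$, so Theorem 3.1 yields $k(h)\ge k(h_0)\ge2^m$. ∎

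*Proof of Theorem 3.4.* In the $(t,x_i)$-plane, the rectangle $[4i-2,4i+2]\times[-R,R]$ contains the diamond $|t-4i|+|x_i|\le1$ in its interior. Triangulate the rectangle with twelve triangles:

- join each edge of the diamond to its center;
- join each edge of the diamond to the corner of the rectangle in the same quadrant;
- join each side of the rectangle to the vertex of the diamond that faces it.

Multiply each triangle by $[-R,R]^{m-1}$ in the remaining coordinates. Over all $i$, this gives $12m$ cells that cover $B$, and $f_m$ is affine on each of them.

Cells with the same $i$ meet in common faces, because the triangles do. Cells with different indices can meet only if the indices are consecutive, say $i$ and $i+1$, and then only inside the cube $\{4i+2\}\times[-R,R]^m$. The sides of the rectangles are not subdivided. So a cell that meets this cube does so in a face of the cube, which is also a face of the cell. Two faces of a cube are disjoint or meet in a common face. This proves part 1.

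For part 2, apply Lemma A.1 with $X=[-R,R]^m$ to every pair of the $2^m$ vertices of $X$. ∎

## B Continuous bisection

### B.1 Correctness

**Lemma B.1.** For all $v\in\mathbb R^k$ and $\theta\in\mathbb R$,
$$\theta-A^-(v,\theta)\le F(v)\le\theta+A^+(v,\theta).$$
Moreover, $A^-(v,\theta)=0$ if $F(v)\ge\theta$, and $A^+(v,\theta)=0$ if $F(v)\le\theta$.

*Proof.* Every $T\in\mathcal T$ meets every $S\in\mathcal S$, so $F(v)\le\max_{j\in T}v_j$. The set $\{j:v_j\le F(v)\}$ belongs to $\mathcal T$. Hence
$$F(v)=\min_{T\in\mathcal T}\max_{j\in T}v_j .$$

For each $T$ we have $\sum_{j\in T}(v_j-\theta)_+\ge\max_{j\in T}v_j-\theta\ge F(v)-\theta$. If $F(v)\le\theta$, the sum vanishes for a set $T$ attaining the minimum above. This proves the claims about $A^+$. The claims about $A^-$ follow in the same way from (4.1). ∎

**Lemma B.2.** After $s$ rounds of Algorithm 1:

1. $y_{(0)}\le L\le F(y)\le U\le y_{(k-1)}$;
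2. the open interval $(L,U)$ contains no $y_{(\rho)}$ with $\rho$ in the grid of level $s$.

In the following round, $\theta\in[L,U]$. If $(L,U)$ contains some $y_{(\mu)}$ with $\mu$ in the grid of level $s+1$, then $\theta=y_{(\mu)}$. Finally, the algorithm returns $F(y)$.

*Proof.* Both properties hold for $s=0$. Assume them for some $s<p$. If $L=U$, then all $v_j$ and $\theta$ equal $L$, and nothing changes. So let $L<U$.

By the two properties, there is an $r$ with
$$y_{(\rho(s,r))}\le L<U\le y_{(\rho(s,r+1))}.$$
Clipping to $[L,U]$ is nondecreasing, so it commutes with sorting. Hence $v_{(i)}=L$ for $i\le\rho(s,r)$, and $v_{(i)}=U$ for $i\ge\rho(s,r+1)$. All summands in the definition of $\theta$ therefore vanish, except possibly the $r$-th, and
$$\theta=v_{(\rho(s+1,2r+1))}\in[L,U].$$
The rank $\mu=\rho(s+1,2r+1)$ is the only rank of level $s+1$ whose value can lie in $(L,U)$. If its value does lie there, then $\theta=y_{(\mu)}$.

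Clipping also commutes with maxima and minima. Since $F(y)\in[L,U]$, it follows that $F(v)=F(y)$. Lemma B.1 now gives $L\le L'\le F(y)\le U'\le U$. It also shows that $L'=\theta$ or $U'=\theta$. Thus $(L',U')$ is contained in $(L,U)$ and does not contain $\theta$. This proves both properties for $s+1$.

After $p$ rounds, $(L,U)$ contains no coordinate of $y$. Since $F(y)$ is a coordinate, it equals $L$ or $U$. In the first case $A^+(v,L)=0$, and the output is $L$. In the second case $A^+(v,L)\ge U-L$, and the output is $U$. ∎

### B.2 Counting the linear forms

A *max-program* on $\mathbb R^k$ is a sequence of gates $z_1,\dots,z_G$. Each gate is the maximum of finitely many linear forms in the input $y$ and the earlier gates. The output is a linear form in $y$ and the gates. Minima are allowed, since they are negated maxima.

Algorithm 1 is a max-program. To express the order statistics, let
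$$\sigma_i(v)=\min_{|I|=i}\ \sum_{j\in I}v_j$$
be the sum of the $i$ smallest coordinates. Then $v_{(\rho)}=\sigma_{\rho+1}(v)-\sigma_\rho(v)$. Round $s$ uses exactly the following gates:

- **(G1)** $\max\{y_j,L\}$ and $v_j$, for $j\in[k]$;
- **(G2)** $\sigma_\rho(v)$ and $\sigma_{\rho+1}(v)$, for $\rho$ in the grid of level $s+1$;
- **(G3)** $(\theta-v_j)_+$ and $(v_j-\theta)_+$, for $j\in[k]$;
- **(G4)** $A^-(v,\theta)$, $A^+(v,\theta)$, $L'$ and $U'$.

Here $\theta$ is a linear form in earlier gates. Each $\sigma_i$ and each $A^\pm$ is a single gate, however many arguments it has.

**Lemma B.3.** Let $z(y)\in\mathbb R^G$ be the vector of all gate values of Algorithm 1. There is a set $\mathcal Z$ of linear maps $\mathbb R^k\to\mathbb R^G$ with
$$|\mathcal Z|\le16^k(2k+2)^{2p+3}$$
such that for every $y$ there is a $Z\in\mathcal Z$ with $z(y)=Zy$.

*Proof.* For each linear map $Z$, the set $\{y:z(y)=Zy\}$ is closed. So it suffices to treat inputs with distinct coordinates, which are dense. To each such input we attach a *record* that determines a linear expression in $y$ for the value of every gate. We then count the records.

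At the start of each round, the record so far will determine linear expressions for $L$ and $U$. It will also determine a labeling of each index $j$ as *low*, *open* or *high*, such that respectively
$$y_j\le L,\qquad L<y_j<U,\qquad y_j\ge U .$$
Initially we record the indices of the smallest and largest coordinates, with at most $k^2$ possibilities. These two indices are labeled low and high, and all others are open.

Consider round $s$, and put $n_s=k/2^s$. Consecutive ranks in the grid of level $s$ differ by at most $\lceil(k-1)/2^s\rceil$. So a set of consecutive ranks that avoids this grid has at most $n_s$ elements. By Lemma B.2, there are at most $n_s$ open indices.

Let $O^-$ be the set of open indices with $y_j<\theta$, and $O^+$ the set of those with $y_j>\theta$. By Lemma B.2, the ranks of each set are consecutive and avoid the grid of level $s+1$. Hence $|O^-|,|O^+|\le n_s/2$.

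*First part of the record.* We record $O^-$, and the open index with $y_j=\theta$ if there is one. There are at most $(k+1)2^{n_s}$ possibilities. We check that this determines (G1)–(G3).

The labels alone determine (G1). In particular, $v_j$ equals $L$, $y_j$ or $U$ according as $j$ is low, open or high.

For (G2), suppose that there are $a$ low indices and $b-a$ open ones, so that the open ranks are $a,\dots,b-1$. There are three cases.

- If $i\le a$, then $\sigma_i=iL$.
- If $i\ge b$, then $\sigma_i=aL+\sum_{j\text{ open}}y_j+(i-b)U$.
- If $a<i<b$ and $\sigma_i$ occurs in (G2), then $i\in\{\mu,\mu+1\}$ for a rank $\mu\in[a,b-1]$ of level $s+1$. This rank is open, so $\theta=y_{(\mu)}$ by Lemma B.2. Thus $\sigma_\mu=aL+\sum_{j\in O^-}y_j$, and $\sigma_{\mu+1}$ is obtained by adding the coordinate with the recorded index.

This determines (G2), and hence a linear expression for $\theta$. Since $L\le\theta\le U$, the record tells us for every $j$ that $v_j\le\theta$ or that $v_j\ge\theta$. So (G3) is determined.

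*Second part of the record.* We record whether $F(y)\ge\theta$. Suppose first that it is. Then $A^-=0$ and $L'=\theta$. For a set $T$ attaining the minimum in $A^+$,
$$A^+=c\,(U-\theta)+\sum_{j\in T\cap O^+}(y_j-\theta),$$
where $c\in\{0,\dots,k\}$ is the number of high indices in $T$. We record:

- the number $c$ and the set $T\cap O^+$, with at most $(k+1)2^{n_s/2}$ possibilities;
- an argument attaining the minimum that defines $U'$, with two possibilities;
- the set $\{j\in O^+:y_j\ge U'\}$, with at most $2^{n_s/2}$ possibilities.

This determines (G4). The indices in the last set become high, and the open indices outside $O^+$ become low. All other labels are kept. The new labeling is valid for $[L',U']$.

If $F(y)<\theta$, then $A^+=0$ and $U'=\theta$. We proceed symmetrically, using $A^-$, $O^-$, $L'$ and the low indices.

Given the earlier record, round $s$ therefore has at most
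$$(k+1)2^{n_s}\cdot2\cdot(k+1)2^{n_s/2}\cdot2\cdot2^{n_s/2}=(2k+2)^2\,4^{n_s}$$
possible records.

In the final step of the algorithm there are no open indices. The labels determine the clipping gates and the values $(v_j-L)_+$. Moreover, $A^+(v,L)=c\,(U-L)$ for some $c\in\{0,\dots,k\}$. Together with the choice in the last minimum, this gives at most $2k+2$ possibilities.

Since $\sum_sn_s\le2k$, the total number of records is at most
$$k^2\cdot(2k+2)^{2p}\,4^{2k}\cdot(2k+2)\le16^k(2k+2)^{2p+3}.\qquad∎$$

*Proof of Theorem 4.1.* By Lemma B.2, $F$ is a linear form in $(y,z(y))$. By Lemma C.1, there is a linear form $\psi$ in $(y,z(y))$ such that $h=\psi$ and $g=\psi+F$ are convex functions of $y$. By Lemma B.3, each of $g$ and $h$ agrees at every point with one of $|\mathcal Z|$ linear functions. By Lemma C.2, each has at most $|\mathcal Z|$ pieces. Hence
$$\operatorname{dc}(F)\le2|\mathcal Z|\le16^k(2k+2)^{2p+4}.\qquad∎$$

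## C Auxiliary Lemmas

The following two facts are standard. We include their proofs for completeness.

**Lemma C.1 (Convexifying a max-program).** Let $\varphi$ be a linear form in the input and the gates of a max-program. Then there is another such form $\psi$ for which $\psi+\varphi$ and $\psi-\varphi$ are convex functions of the input. In particular, $\psi$ is convex.

*Proof.* Call $\psi$ a *witness* for $\varphi$. A witness is convex, being the average of $\psi+\varphi$ and $\psi-\varphi$. The input coordinates have witness $0$. If each $\varphi_i$ has witness $\psi_i$, then $\sum_ic_i\varphi_i$ has witness $\sum_i|c_i|\psi_i$.

It remains to treat the gates, by induction. Let $z=\max_i\varphi_i$, where each $\varphi_i$ has a witness $\psi_i$. Put $\chi=\sum_i\psi_i$. Then $\chi$ is convex, and so is $z+\chi=\max_i(\varphi_i+\chi)$. The form $\psi=z+2\chi$ is a witness for $z$, because $\psi+z=2(z+\chi)$ and $\psi-z=2\chi$. ∎

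**Lemma C.2 (Counting pieces pointwise).** If a convex function $g:\mathbb R^k\to\mathbb R$ agrees at every point with one of $M$ affine functions, then it is the maximum of at most $M$ of them.

*Proof.* The function $g$ is continuous, so the $M$ sets of agreement are closed. Those with empty interior have a nowhere dense union. The union of the remaining sets is therefore dense and closed, so it is all of $\mathbb R^k$. An affine function that agrees with a convex function on a nonempty open set is a global minorant of it. Hence $g$ is the maximum of the affine functions belonging to the remaining sets. ∎
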